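# An Exact Criterion for the Uniform Strong Law in Hierarchical Local Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hierarchical local regression (HLR) estimates its global parameters by maximizing a sum of local marginal log-likelihoods. Sadegh and Öjelund proved a strong law for this sum at a fixed parameter value, for $N$ independent Gaussian observations covered by $M_N=O(N^{1/2-\kappa})$ layers of kernels, $\kappa>0$. We replace their sufficient condition by a necessary and sufficient one. We consider the class of models with bounded weights and means, and with global functions that are bounded and Lipschitz in $d_N$ parameters, the variances being bounded away from zero. For every error distribution with finite variance and arbitrary sequences $M_N$ and $d_N$, we determine when the strong law holds throughout this class, uniformly in the parameters. With a finite fourth moment and nondecreasing $M_N$, the criterion is $M_N^2(d_N+\log N)=o(N)$. For heavier tails it gives the exact trade-off between tail, overlap, and number of parameters. As an application, we prove strong consistency of the estimated global mean and variance functions for triangular kernels centered at the observations, under continuity, design, and bandwidth conditions.

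**Keywords:** Hierarchical local regression, Uniform strong law, Quadratic forms, Heavy tails, Overlapping kernels, Empirical Bayes.

## 1 Introduction

A kernel estimate is unreliable where the design is sparse, and a parametric curve is unreliable where its form is wrong. One remedy is to treat the local level of the response as a random effect centered on a parametric curve, and to estimate the distribution of this effect from the data. Hjort (2026) develops this idea and combines local marginal likelihoods over disjoint cells. In the hierarchical local regression (HLR) of Sadegh & Öjelund, the neighborhoods may overlap. The objective function $J$ then counts each observation several times, and one must ask how much overlap it can tolerate.

Proposition 1 of Sadegh & Öjelund gives a partial answer, based on Chow & Lai (1973). Suppose that the observations are independent and Gaussian, and that the kernels form $M_N$ layers, each of which covers the data with a growing number of disjoint supports. Then $N^{-1}(J-EJ)\to0$ almost surely at each fixed parameter value, provided that $M_N=O(N^{1/2-\kappa})$ for some $\kappa>0$. (Their display omits the factor $N^{-1}$ before the expectation. We state the centered form, which their proof addresses.) The largest admissible overlap is left undetermined, and pointwise convergence does not control the maximizer of $J$.

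Since $J$ is quadratic in the data, two bodies of work bear on the question. The first concerns weighted sums; see Bai, Cheng, & Zhang (1997) and Bai & Cheng (2000). The result closest to ours is due to Cuzick (1995). For centered i.i.d. $X_i$ and $1<q<2$, he showed that $N^{-1/q}\sum_i a_{Ni}X_i\to0$ almost surely for every bounded array if and only if $E|X_1|^q<\infty$ and $x^q(\log x)^{q-1}P(|X_1|>x)\to0$. That characterization concerns one linear form for each $N$ and a power normalization.

The second body of work stems from the inequality of Hanson & Wright (1971). Uniform versions are available under convex concentration (Adamczak, 2015), for sub-Gaussian variables (Dicker & Erdogdu, 2017; Klochkov & Zhivotovskiy, 2020), and for stretched exponential tails (Dai & Su, 2024). Buterus & Sambale (2023) bound a single polynomial in variables with Pareto-type tails. For sub-Gaussian errors, the sufficiency of $M_N^2(d_N+\log N)=o(N)$, where $d_N$ is the number of parameters, can be derived from the Hanson–Wright inequality by chaining. We claim no novelty for that implication.

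Our main result is a characterization that covers every error distribution with finite variance, every sequence of overlaps, and every sequence of parameter dimensions. The uniform strong law holds for all models in the class of Section 2 exactly when the plain sum of squared errors obeys the corresponding strong law and a family of explicit series converges. No regularity is required of the sequences. The necessity part already applies to independent homoscedastic data and layers of triangular kernels, so with $d_N=0$ it gives the exact range of validity of the proposition of Sadegh & Öjelund. We know of no earlier criterion of this generality.

Several tools are borrowed. The truncated moment that we use underlies the $K$-function of Klass (1976). The martingale treatment of quadratic forms with bounded absolute row sums is familiar from Kelejian & Prucha (2001). Chaining over Lipschitz families of quadratic forms appears in Dicker & Erdogdu (2017), and the covering argument for Section 3.2 is of the kind used by Devroye & Wagner (1980).

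Section 2 sets out the model and states the criterion. Section 3 derives explicit thresholds and the consistency result. Section 4 discusses what remains open. The propositions are proved in the appendix.

## 2 Motivation and Formulation

Throughout, $\epsilon,\epsilon_1,\epsilon_2,\dots$ are i.i.d. with mean zero and variance one, and integers $M_N\ge1$ and $d_N\ge0$ are given. For each $N$ there are non-random design points $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^p$ and responses

$$\boldsymbol y=\boldsymbol\mu+B\boldsymbol\epsilon,\qquad \boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_N)^\top,\qquad |\boldsymbol\mu|_\infty\le C_0,\qquad \|B\|\le C_0. \tag{2.1}$$

Here $\boldsymbol\mu$ and the $N\times N$ matrix $B$ are non-random, and $\|B\|$ is the largest sum of absolute values in a row or a column. This norm is submultiplicative and dominates the spectral norm. A diagonal $B$ gives independent heteroscedastic noise, and a triangular $B$ covers stable autoregressive noise started at zero. The constant $C_0$ and the error sequence do not depend on $N$. All other ingredients of the model may.

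**Local assumptions:** There are finitely many non-random kernel centers $\boldsymbol z_j$, with weights $w_{ij}=w(\boldsymbol x_i-\boldsymbol z_j)\in[0,C_0]$. Empty kernels are discarded, so $W_j=\sum_iw_{ij}>0$. Each observation has positive weight in at most $M_N$ kernels. We write $n_j$ for the number of observations with positive weight in kernel $j$, and $\bar y_j=W_j^{-1}\sum_iw_{ij}y_i$.

**Global assumptions:** The global mean $f(\boldsymbol x)$, the noise variance $\sigma^2(\boldsymbol x)$, and the global variance $\eta^2(\boldsymbol x)$ have parameters $\boldsymbol\theta$, $\boldsymbol\sigma$, and $\boldsymbol\eta$, respectively. The vector $\boldsymbol\psi=(\boldsymbol\theta,\boldsymbol\sigma,\boldsymbol\eta)$ ranges over a nonempty set $\Psi\subset[0,1]^{d_N}$. The case $d_N=0$ means that the parameter is held fixed. For every $\boldsymbol x$,

$$|f|\le C_0,\qquad C_0^{-1}\le\sigma^2,\eta^2\le C_0,$$

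and $f$, $\sigma^2$, $\eta^2$ are $C_0$-Lipschitz in $\boldsymbol\psi$ for the maximum norm. Their values at $\boldsymbol z_j$ are denoted by $f_j$, $\sigma_j^2$, $\eta_j^2$.

A sequence of models, one for each $N$, is *admissible* if it satisfies (2.1) and the local and global assumptions for some $C_0$.

**Remark 1** With $d_N=0$ this includes the setting of Sadegh & Öjelund, whose proof also uses the boundedness of the weights and of $f$. We do not require the kernels to split into layers, to cover the data, or to grow in number.

**Estimation of the global parameters:** The HLR working model in kernel $j$ is $y_i\mid\phi_j\sim\mathcal N(\phi_j,\sigma_j^2/w_{ij})$, independently, with $\phi_j\sim\mathcal N(f_j,\eta_j^2)$. It need not be the true model. The estimate of $\boldsymbol\psi$ maximizes the sum $J(\boldsymbol\psi)$ of the local marginal log-likelihoods. Integrating out $\phi_j$ gives $J=J_1+J_2+\text{constant}$, where

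$$\begin{aligned}
J_1&=-\sum_j\Big\{(n_j-1)\log\sigma_j+\frac1{2\sigma_j^2}\sum_iw_{ij}(y_i-\bar y_j)^2\Big\},\\
J_2&=-\frac12\sum_j\Big\{\log v_j+\frac{(\bar y_j-f_j)^2}{v_j}\Big\},\qquad v_j=\eta_j^2+\frac{\sigma_j^2}{W_j}.
\end{aligned}\tag{2.2}$$

Only $J_2$ involves $\boldsymbol\theta$ and $\boldsymbol\eta$. Put

$$\Delta_N=\sup_{\boldsymbol\psi\in\Psi}|J-EJ|,\qquad \Delta_N'=\sup_{\boldsymbol\psi\in\Psi}|J_2-EJ_2|,\qquad D_N=\sum_{i=1}^N(\epsilon_i^2-1).$$

**Asymptotic behavior:** For $\lambda,u\ge0$ define

$$h(\lambda)=E\min(\epsilon^2,\lambda\epsilon^4),\qquad I(u)=\max_{0\le\lambda\le1}\lambda\{u-h(\lambda)\}. \tag{2.3}$$

Both functions are continuous and nondecreasing, and both vanish at zero. The first is concave and the second is convex. Since also $\min(x,x^2)\ge x-1/4$, we have, for $K\ge1$ and $u>0$,

$$h(K\lambda)\le Kh(\lambda),\qquad h(\lambda)\ge\tfrac12\min(\lambda,1),\qquad I(Ku)\ge KI(u),\qquad 0<I(u)\le u. \tag{2.4}$$

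Necessity will be proved within a small subclass. Call a sequence of models *elementary* if it has the following form.

- The data are $x_i=i$ and $y_i=\mu+\epsilon_i$, for a fixed $\mu\in\{0,1\}$.
- The kernel is $w(x)=2(1-4|x|)^+$. The centers consist of $M_N$ distinct points at distance less than $1/4$ from each $x_i$.
- The global functions are $f=0$, $\eta^2=1$, and $\sigma^2(x)=1+\sum_{r\le d_N}\psi_r1\{x\in P_r\}$, where the $P_r$ are disjoint intervals and $\Psi=[0,1]^{d_N}$.

Such a sequence is admissible. Its kernels form $M_N$ layers, each covering the data with $N$ disjoint supports.

**Proposition 1** Let $0<a_N\le NM_N$ be arbitrary numbers, and put $m_N=NM_N/a_N$. The following statements are equivalent.

(a) $\Delta_N/a_N\to0$ almost surely for every admissible sequence of models.

(b) $\Delta_N/a_N\to0$ almost surely for every elementary sequence of models.

(c) Both of the following conditions hold:

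$$m_ND_N/N\to0\quad\text{almost surely}, \tag{2.5}$$

$$\sum_{N=1}^\infty\exp\{d_N-NI(\delta/m_N)\}<\infty\quad\text{for every }\delta>0. \tag{2.6}$$

The normalization of Sadegh & Öjelund is $a_N=N$, for which $m_N=M_N$. Other choices of $a_N$ give rates of convergence. For regular sequences the criterion has a simpler form.

**Proposition 2** Let $m_N\ge1$ be nondecreasing. Then (2.6) is equivalent to

$$m_N\,h\!\left(\frac{m_N(d_N+\log N)}N\right)\to0. \tag{2.7}$$

Suppose also that $m_n\le K(n/N)^\gamma m_N$ for all $n\ge N$, with constants $K\ge1$ and $0\le\gamma<1$. Then (c) is equivalent to (2.7) together with

$$\sum_{N=1}^\infty P(\epsilon^2>N/m_N)<\infty. \tag{2.8}$$

Sufficiency rests on a finite-sample bound. In it, the single statistic $D_N$ absorbs the fluctuation caused by large errors, for all parameter values at once. What remains has an exponential tail.

**Proposition 3** There is a constant $C$, depending only on $C_0$, such that for all $N$, $0<\lambda\le1$, and $s\ge1$, with probability at least $1-3e^{-s}$,

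$$\Delta_N\le CM_N\Big\{D_N^++Nh(\lambda)+\frac{d_N+s}\lambda\Big\}. \tag{2.9}$$

The same statement holds for $\Delta_N'$ with $M_N$ replaced by $R_N=\max_i\sum_jw_{ij}/(1+W_j)$.

**Proof:** Propositions 1–3 are proved in the appendix.

## 3 Applications

### 3.1 Admissible number of layers

**Corollary 1** In each case below, the stated condition is necessary and sufficient for $\Delta_N/N\to0$ to hold almost surely for every admissible sequence of models.

1. If $E\epsilon^4<\infty$ and $M_N$ is nondecreasing, the condition is $M_N^2(d_N+\log N)=o(N)$.
2. If $M_N$ is constant, the condition is $d_N=o(N)$.
3. If $M_N=\lceil N^\gamma\rceil$ with $0<\gamma<1/2$, and $d_N=O(\log N)$, the condition is that $E|\epsilon|^{2q}<\infty$ and $x^q(\log x)^{q-1}P(\epsilon^2>x)\to0$, where $q=1/(1-\gamma)$.
4. If $M_N=\lceil N^\gamma\rceil$ and $d_N=\lceil N^\beta\rceil$ with $\gamma,\beta>0$, the condition is that $2\gamma+\beta<1$ and $x^qP(\epsilon^2>x)\to0$, where $q=(1-\beta)/(1-\beta-\gamma)$.

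**Proof:** In case 1, $h(\lambda)\asymp\min(\lambda,1)$, so the condition is (2.7). It implies (2.5) by the law of the iterated logarithm. Case 2 is immediate from Proposition 2 and (2.4).

For the other cases, note that

$$h(1/x)=\frac2x\int_0^x vP(\epsilon^2>v)\,dv+\int_x^\infty P(\epsilon^2>v)\,dv\ \ge\ xP(\epsilon^2>x).$$

Hence, for $1<q<2$ and $\kappa\ge0$, we have $h(1/x)=o(x^{1-q}\log^{-\kappa}x)$ if and only if $P(\epsilon^2>x)=o(x^{-q}\log^{-\kappa}x)$. Write the argument of $h$ in (2.7) as $1/x_N$. In case 3, $M_N\asymp(x_N\log x_N)^{q-1}$. In case 4, (2.4) shows that (2.7) forces $2\gamma+\beta<1$, and then $M_N\asymp x_N^{q-1}$. In both cases $x_N\to\infty$ with bounded consecutive ratios, so (2.7) is equivalent to the stated tail condition. Finally, (2.8) says that $E|\epsilon|^{2/(1-\gamma)}<\infty$. In case 4 this follows from the tail condition, because $q>1/(1-\gamma)$. ∎

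Case 3 is Cuzick's condition applied to $\epsilon^2$. Thus the off-diagonal terms and the supremum over $O(\log N)$ parameters cost nothing. Taking $a_N=NM_N$ in Proposition 1 gives a further consequence: if $d_N=o(N)$, then $\Delta_N=o(NM_N)$ almost surely, with no restriction on the overlap and no moment beyond the variance.

**Remark 2** For Gaussian data, a fixed parameter, and nondecreasing $M_N$, the exact range is $M_N=o(\sqrt{N/\log N})$. A particular placement of kernels may do better, but not by much. Suppose that $B$ is diagonal with entries bounded away from zero, and that $\sum_jW_j\ge cNM_N$. The coefficient of $y_i^2$ in $J$ is

$$-\sum_j\frac{w_{ij}}{2\sigma_j^2}\Big(1-\frac{w_{ij}\eta_j^2}{\sigma_j^2+W_j\eta_j^2}\Big)\le-c'\sum_jw_{ij}.$$

The Cauchy–Schwarz inequality then gives $\operatorname{var}J\ge c''NM_N^2$. A Gaussian polynomial of degree two has kurtosis at most 15. By the Paley–Zygmund inequality, even convergence of $N^{-1}(J-EJ)$ to zero in probability requires $M_N=o(\sqrt N)$.

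### 3.2 Kernels centered at the observations

One of the schemes studied numerically by Sadegh & Öjelund places a triangular product kernel at every observation:

$$\boldsymbol z_j=\boldsymbol x_j\quad(j=1,\dots,N),\qquad w(\boldsymbol x)=\prod_{k=1}^p2\big(1-|x^{(k)}|/b_N\big)^+.$$

For a regular design the overlap has order $Nb_N^p$, which may far exceed $\sqrt N$. The estimates of $\boldsymbol\theta$ and $\boldsymbol\eta$ can still be controlled, because $R_N$ stays bounded.

**Proposition 4** Consider this scheme with $p$ fixed, under (2.1) and the global assumptions.

(i) If $d_N=o(N)$, then $\Delta_N'/N\to0$ almost surely, for all designs and all bandwidths.

(ii) Assume in addition the following.

- The design lies in $[0,1]^p$, and its empirical distribution converges weakly to $\nu$.
- The means are $\mu_i=\mu(\boldsymbol x_i)$. The functions $\mu$, $f$, $\eta^2$ are continuous in $\boldsymbol x$ and do not depend on $N$.
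- $\Psi$ is a fixed product of a compact range for $(\boldsymbol\theta,\boldsymbol\eta)$ and a compact range for $\boldsymbol\sigma$.
- $b_N\to0$ and $Nb_N^p\to\infty$.

Then, almost surely, for any maximizers of $J$, the distance from $(\hat{\boldsymbol\theta},\hat{\boldsymbol\eta})$ to the set of minimizers of

$$F(\boldsymbol\theta,\boldsymbol\eta)=\int\Big\{\log\eta^2(\boldsymbol x)+\frac{(\mu(\boldsymbol x)-f(\boldsymbol x;\boldsymbol\theta))^2}{\eta^2(\boldsymbol x)}\Big\}\,d\nu(\boldsymbol x)$$

tends to zero.

**Proof:** Given at the end of the appendix.

If $\eta^2$ is modeled as a constant with its own range, the minimizers of $F$ give best $L^2(\nu)$ approximations of $\mu$ by the global mean function. In that case $\hat\eta^2$ converges to the mean squared approximation error, provided this value lies in the allowed range.

## 4 Conclusion

Conditions (2.5) and (2.6) characterize the uniform strong law for the HLR objective over the admissible class. They show how overlap, parameter dimension, and the tail of the errors limit one another. The part of the objective that determines the global mean and variance functions depends on a smaller measure of overlap, which yields consistency for kernels centered at the observations.

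The criterion concerns the whole class of models, and we have not characterized convergence for each individual placement of kernels. We have also kept $\eta^2$ away from zero. The boundary case $\eta^2\to0$, which arises when the global mean function is correctly specified, remains to be studied, as do the limit distributions of the estimates.

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, **20**. arXiv:1409.8457.

Bai, Z. D. & Cheng, P. E. (2000). Marcinkiewicz strong laws for linear statistics. *Statistics & Probability Letters*, **46**, 105–112.

Bai, Z. D., Cheng, P. E., & Zhang, C.-H. (1997). An extension of the Hardy–Littlewood strong law. *Statistica Sinica*, **7**, 923–928.

Buterus, P. & Sambale, H. (2023). Some notes on moment inequalities for heavy-tailed distributions. arXiv:2308.14410.

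Chow, Y. S. & Lai, T. L. (1973). Limiting behavior of weighted sums of independent random variables. *The Annals of Probability*, **1**, 810–824.

Cuzick, J. (1995). A strong law for weighted sums of i.i.d. random variables. *Journal of Theoretical Probability*, **8**, 625–641.

Dai, G. & Su, Z. (2024). Uniform Hanson–Wright type deviation inequalities for α-subexponential random vectors. arXiv:2405.07207.

Devroye, L. P. & Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics*, **8**, 231–239.

Dicker, L. H. & Erdogdu, M. A. (2017). Flexible results for quadratic forms with applications to variance components estimation. *The Annals of Statistics*, **45**, 386–414.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability*, **3**, 100–118.

Hanson, D. L. & Wright, F. T. (1971). A bound on tail probabilities for quadratic forms in independent random variables. *The Annals of Mathematical Statistics*, **42**, 1079–1083.

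Hjort, N. L. (2026). Local Bayesian regression. arXiv:2602.22203.

Kelejian, H. H. & Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics*, **104**, 219–257.

Klass, M. J. (1976). Toward a universal law of the iterated logarithm, Part I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **36**, 165–178.

Klochkov, Y. & Zhivotovskiy, N. (2020). Uniform Hanson–Wright type concentration inequalities for unbounded entries via the entropy method. *Electronic Journal of Probability*, **25**. arXiv:1812.03548.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, **8**, 273–303.

Sadegh, P. & Öjelund, H. (n.d.). Hierarchical local regression. Manuscript, Department of Mathematical Modeling, Technical University of Denmark.

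## Appendix: proofs of Propositions 1–4

The positive constants $c$ and $C$ may change from line to line. We use two published inequalities. If $\zeta_1,\dots,\zeta_n$ are martingale differences with $|\zeta_i|\le L$, and $V_n$ is the sum of their conditional variances, then Freedman's (1975) inequality gives, for $V,s>0$,

$$P\Big(\max_{k\le n}\Big|\sum_{i\le k}\zeta_i\Big|>\sqrt{2Vs}+2Ls,\ \ V_n\le V\Big)\le2e^{-s}. \tag{A.1}$$

For independent centered $\zeta_i$ and $q\ge2$, Rosenthal's (1970) inequality states that

$$E\Big|\sum_i\zeta_i\Big|^q\le C_q\Big\{\sum_iE|\zeta_i|^q+\Big(\sum_iE\zeta_i^2\Big)^{q/2}\Big\}.$$

### Proof of Proposition 3

*Reduction to quadratic polynomials.* For $Q(\boldsymbol y)=\boldsymbol y^\top A\boldsymbol y+\boldsymbol g^\top\boldsymbol y$ with $A$ symmetric, set $\|Q\|=\|A\|+|\boldsymbol g|_\infty$. Let $\boldsymbol p_j$ be the vector with entries $w_{ij}/W_j$, and let $\omega_j=(1+W_j)/(\sigma_j^2+W_j\eta_j^2)$. Up to non-random terms, (2.2) reads

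$$\begin{aligned}
J_1&=-\frac12\sum_j\sigma_j^{-2}\,W_j\,\boldsymbol y^\top\big(\operatorname{diag}(\boldsymbol p_j)-\boldsymbol p_j\boldsymbol p_j^\top\big)\boldsymbol y,\\
J_2&=-\frac12\sum_j\omega_j\frac{W_j}{1+W_j}\big(\boldsymbol y^\top\boldsymbol p_j\boldsymbol p_j^\top\boldsymbol y-2f_j\boldsymbol p_j^\top\boldsymbol y\big).
\end{aligned}$$

The number $1/\omega_j$ is a convex combination of $\sigma_j^2$ and $\eta_j^2$, with coefficients free of $\boldsymbol\psi$. Hence $\sigma_j^{-2}$, $\omega_j$, and $\omega_jf_j$ are bounded and Lipschitz in $\boldsymbol\psi$, with constants depending only on $C_0$.

Row $i$ of $W_j(\operatorname{diag}(\boldsymbol p_j)-\boldsymbol p_j\boldsymbol p_j^\top)$ has absolute sum at most $2w_{ij}$. Row $i$ of $\frac{W_j}{1+W_j}\boldsymbol p_j\boldsymbol p_j^\top$ has sum $w_{ij}/(1+W_j)$, which is also entry $i$ of $\frac{W_j}{1+W_j}\boldsymbol p_j$. The norms and Lipschitz constants of the two polynomials are therefore at most $CM_N$ and $CR_N$, respectively. Moreover $R_N\le C_0M_N$. Substituting (2.1) replaces $(A,\boldsymbol g)$ by $(B^\top AB,\ B^\top(2A\boldsymbol\mu+\boldsymbol g))$ and changes these bounds only by a constant factor.

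Write $d=d_N$, $t=1/\lambda\ge1$, $h=h(\lambda)$, and $\Gamma=Nh+t(d+s)$. It suffices to show that if $\|Q_{\boldsymbol\psi}\|\le1$ and $\|Q_{\boldsymbol\psi}-Q_{\boldsymbol\psi'}\|\le|\boldsymbol\psi-\boldsymbol\psi'|_\infty$, then with probability at least $1-3e^{-s}$,

$$\sup_{\boldsymbol\psi}|Q_{\boldsymbol\psi}(\boldsymbol\epsilon)-EQ_{\boldsymbol\psi}(\boldsymbol\epsilon)|\le C(D_N^++\Gamma). \tag{A.2}$$

*Large errors.* Put $e_i=\epsilon_i1\{\epsilon_i^2\le t\}$, $e_i'=\epsilon_i-e_i$, and $T=\sum_ie_i'^2$. The definition of $h$ gives $ET\le Nh$ and $Ee_i^4\le th$. We also have $|\boldsymbol e|_\infty\le\sqrt t$ and $\sqrt t\,|\boldsymbol e'|_1\le T$. So, whenever $\|Q\|\le1$,

$$|Q(\boldsymbol\epsilon)-Q(\boldsymbol e)|=|2\boldsymbol e'^\top A\boldsymbol e+\boldsymbol e'^\top A\boldsymbol e'+\boldsymbol g^\top\boldsymbol e'|\le3T.$$

By (A.1) with $L=t$ and $V=Nth$, the event

$$\mathcal E=\Big\{\Big|\sum_i(e_i^2-Ee_i^2)\Big|\le3\Gamma\Big\}$$

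has probability at least $1-2e^{-s}$. On $\mathcal E$,

$$T=D_N+ET-\sum_i(e_i^2-Ee_i^2)\le D_N+4\Gamma,\qquad |\boldsymbol e|_2^2\le N+3\Gamma.$$

Define $Z(Q)=Q(\boldsymbol e)-EQ(\boldsymbol e)$, which is linear in $Q$. On $\mathcal E$, the left side of (A.2) is at most

$$\sup_{\boldsymbol\psi}|Z(Q_{\boldsymbol\psi})|+3D_N^++15\Gamma. \tag{A.3}$$

*A single polynomial.* Let $\|Q\|\le\rho$. Put $\tilde e_i=e_i-Ee_i$ and $\tilde{\boldsymbol g}=\boldsymbol g+2A\,E\boldsymbol e$. Then $|\tilde e_i|\le2\sqrt t$, $E\tilde e_i^2\le1$, $E\tilde e_i^4\le16th$, and $|\tilde{\boldsymbol g}|_\infty\le2\rho$. The variable $Z(Q)$ is the sum of the martingale differences

$$\zeta_i=A_{ii}(\tilde e_i^2-E\tilde e_i^2)+\tilde g_i\tilde e_i+2\tilde e_i\sum_{k<i}A_{ik}\tilde e_k,\qquad|\zeta_i|\le16\rho t.$$

The strictly lower triangular part of $A$ has absolute row and column sums at most $\rho$, and hence spectral norm at most $\rho$. Therefore

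$$V_N\le\rho^2\big(48Nth+12N+12|\tilde{\boldsymbol e}|_2^2\big).$$

On $\mathcal E$ we have $|\tilde{\boldsymbol e}|_2^2\le4N+6\Gamma$. By (2.4), $N\le2Nth\le2t\Gamma$. Thus $V_N\le C\rho^2t\Gamma$ on $\mathcal E$. Since $t(d+s)\le\Gamma$, (A.1) gives an absolute constant $C_1$ such that, for all $k\ge1$,

$$P\big(\{|Z(Q)|>C_1k\rho\Gamma\}\cap\mathcal E\big)\le2e^{-3k(d+s)}. \tag{A.4}$$

*Chaining.* For $k\ge0$, take the nested dyadic partitions of $[0,1]^d$ into $2^{kd}$ cubes. Choose a point of $\Psi$ in each cube that meets $\Psi$, and let $\pi_k\boldsymbol\psi$ be the chosen point in the cube containing $\boldsymbol\psi$. For $k\ge1$ there are at most $2^{kd}$ differences $Q_{\pi_k\boldsymbol\psi}-Q_{\pi_{k-1}\boldsymbol\psi}$, and each has norm at most $2^{1-k}$.

Apply (A.4) to all these differences, and with $k=1$ to the single polynomial $Q_{\pi_0\boldsymbol\psi}$. The exceptional parts of $\mathcal E$ have total probability at most

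$$2e^{-3s}+2\sum_{k\ge1}2^{kd}e^{-3k(d+s)}\le e^{-s}.$$

On the rest of $\mathcal E$, telescoping and continuity give

$$\sup_{\boldsymbol\psi}|Z(Q_{\boldsymbol\psi})|\le C_1\Gamma\Big(1+\sum_{k\ge1}k2^{1-k}\Big)=5C_1\Gamma.$$

Together with (A.3), this proves (A.2). ∎

### Proof of Proposition 1

**(c) implies (a).** Fix $\delta>0$ and put $s_N=NI(\delta/m_N)-d_N$. By (2.6), $\sum_Ne^{-s_N}<\infty$, and in particular $s_N\ge1$ for large $N$. Let $\lambda_N\in(0,1]$ attain the maximum defining $I(\delta/m_N)$. Then

$$Nh(\lambda_N)+\frac{d_N+s_N}{\lambda_N}=\frac{N\delta}{m_N}.$$

Proposition 3 and the Borel–Cantelli lemma show that, almost surely for all large $N$,

$$\Delta_N/a_N\le C(m_ND_N^+/N+\delta).$$

Now use (2.5), and let $\delta$ tend to zero along a sequence.

That (a) implies (b) is immediate. For the remaining implication we need a lower bound for block sums. Take $\mu=0$ unless $\epsilon^2=1$ almost surely, and in that case take $\mu=1$. Set

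$$\xi_i=E(\mu+\epsilon_i)^2-(\mu+\epsilon_i)^2.$$

These variables are i.i.d., centered, and nondegenerate. They satisfy $\xi_i\le2$ and $|\xi_i+\epsilon_i^2|\le3$.

**Lemma 1** There is $c_0>0$, depending only on the error distribution, with the following property. Let $1\le\ell\le N$ be an integer, and let $u>0$ satisfy $NI(u)\le\ell$. Let $U_1,\dots,U_\ell$ be the sums of the $\xi_i$ over the first $\ell$ consecutive blocks of length $n=\lfloor N/\ell\rfloor$. Then

$$P\Big(\sum_r|U_r|\ge c_0Nu\Big)\ge c_0.$$

*Proof.* Put $\chi(x)=\min(|x|,x^2)$, so that $E\chi(\lambda\epsilon^2)=\lambda h(\lambda)$. Since $\chi(x+x')\le4\chi(x)+4\chi(x')$, each of $E\chi(\lambda\xi_1)$ and $\lambda h(\lambda)$ is at most four times the other plus $36\lambda^2$. For $0<\lambda\le1$, both are at least $c\lambda^2$, because $\chi(\lambda x)\ge\lambda^2\chi(x)$. Hence $E\chi(\lambda\xi_1)\asymp\lambda h(\lambda)$ on $(0,1]$.

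By continuity and (2.4), we can choose $\lambda\in(0,1]$ with $n\lambda h(\lambda)=1/2$. For $x\le4$, the function $e^x-1-x$ lies between two positive multiples of $\chi(x)$. It follows that $Ee^{\lambda\xi_1}\ge1+c/n$ and $Ee^{2\lambda\xi_1}\le1+C/n$. Thus

$$Ee^{\lambda U_r}\ge1+c,\qquad Ee^{2\lambda U_r}\le e^C.$$

The Cauchy–Schwarz inequality gives $P(e^{\lambda U_r}>1+c/2)\ge c^2e^{-C}/4$. So $P(U_r\ge c_1/\lambda)\ge c_1$ for some $c_1>0$.

The fraction of blocks with $U_r\ge c_1/\lambda$ has mean at least $c_1$. It is therefore at least $c_1/2$ with probability at least $c_1/2$, and on that event $\sum_r|U_r|\ge c_1^2\ell/(2\lambda)$. Finally, $n\ge N/(2\ell)$, so

$$N\lambda u\le NI(u)+N\lambda h(\lambda)\le\ell+\frac N{2n}\le2\ell.$$

Hence $\ell/\lambda\ge Nu/2$, which proves the lemma. ∎

**(b) implies (c).** We use intervals $P_r$ with half-integer endpoints. Each kernel of an elementary model contains one observation, so (2.2) gives

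$$J-EJ=\frac12\sum_i\alpha_i(\boldsymbol\psi)\,(Ey_i^2-y_i^2),\qquad \alpha_i(\boldsymbol\psi)=\sum_j\frac{w_{ij}}{w_{ij}+\sigma^2(i)}. \tag{A.5}$$

We may let the $M_N$ centers near each observation coincide. Indeed, an arbitrarily small displacement makes them distinct, and it can be chosen to change every $\alpha_i(\boldsymbol\psi)$ by at most $a_N/N^2$. This changes $\Delta_N/a_N$ by at most $N^{-2}\sum_i|Ey_i^2-y_i^2|$, which tends to zero almost surely.

Place the centers for observation $i$ either all at $i+1/8$, giving weight 1, or all at $i$, giving weight 2. The following three values will be used.

| Weight | $\sigma^2(i)$ | $\alpha_i/M_N$ |
|---|---|---|
| 1 | 1 | 1/2 |
| 1 | 2 | 1/3 |
| 2 | 1 | 2/3 |

*Step 1: condition (2.5).* Use $\mu=0$, weight 1 everywhere, and $\boldsymbol\psi=\boldsymbol0$. Then $J-EJ=-M_ND_N/4$, and (2.5) follows from (b).

From now on take $\mu$ as in Lemma 1. Fix $0<\delta\le1$, and put $u_N=\delta/m_N$ and $\ell_N=\lceil NI(u_N)\rceil$. By (2.4), $1\le\ell_N\le N$. Form the $\ell_N$ block sums of the lemma, and let

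$$G_N=\Big\{\sum_r|U_r|\ge c_0Nu_N\Big\}.$$

Then $P(G_N)\ge c_0$, and on $G_N$ we have $M_N\sum_r|U_r|\ge c_0\delta a_N$.

*Step 2: the number of parameters.* Suppose that $d_N\ge\ell_N$ for infinitely many $N$. For these $N$, use weight 1 everywhere, and let $P_r$ contain exactly the observations of block $r$ for each $r\le\ell_N$. Put any remaining intervals away from the data. Compare the parameter $\psi_r=1\{U_r<0\}$ with the parameter $\psi_r=1\{U_r\ge0\}$. By (A.5), the two values of $J-EJ$ differ by $M_N\sum_r|U_r|/12$. Hence $\Delta_N\ge c_0\delta a_N/24$ on $G_N$, which contradicts (b). Therefore

$$d_N\le NI(u_N)\quad\text{for all large }N. \tag{A.6}$$

*Step 3: the series.* Suppose that $\sum_Ne^{-NI(u_N)}=\infty$. Then $\sum_N2^{-\ell_N}=\infty$. Let $\Sigma=\sum_N2^{-\ell_N}1_{G_N}$. For every finite $K>0$,

$$K\ge E\big(\Sigma\,1\{\Sigma\le K\}\big)\ge\sum_N2^{-\ell_N}\big(c_0-P(\Sigma>K)\big)^+.$$

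This forces $P(\Sigma>K)\ge c_0$ for all $K$, so $P(\Sigma=\infty)\ge c_0$.

For each $N$ and each block, choose weight 1 or 2 by tossing a fair coin. The coins are independent of one another and of the errors. Observations outside the blocks receive weight 1, and we evaluate $J$ at $\boldsymbol\psi=\boldsymbol0$.

Fix the errors. The choice that gives weight 2 exactly to the blocks with $U_r\ge0$, and the opposite choice, yield values of (A.5) that differ by $M_N\sum_r|U_r|/12$. So on $G_N$, the conditional probability that $|J-EJ|\ge c_0\delta a_N/24$ is at least $2^{-\ell_N}$. Given the errors, these events are independent over $N$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely on $\{\Sigma=\infty\}$.

By Fubini's theorem, there is a fixed outcome of the coins for which $\Delta_N\ge c_0\delta a_N/24$ infinitely often with positive probability. That outcome defines a non-random sequence of models which contradicts (b). Therefore

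$$\sum_Ne^{-NI(u_N)}<\infty. \tag{A.7}$$

By (2.4) and (A.6), $d_N-NI(2u_N)\le-NI(u_N)$ for large $N$. So (A.7) gives the convergence in (2.6) with $2\delta$ in place of $\delta$. Since $\delta\in(0,1]$ was arbitrary and $I$ is nondecreasing, (2.6) follows. ∎

### Proof of Proposition 2

Put $k_N=d_N+\log N$ and $\lambda_N=m_Nk_N/N$.

*(2.7) implies (2.6).* By (2.4), (2.7) forces $\lambda_N\to0$. For $0<\delta\le1$ and large $N$, insert $\lambda=3\lambda_N/\delta$ in (2.3). This gives

$$NI(\delta/m_N)\ge k_N\{3-9\delta^{-2}m_Nh(\lambda_N)\}\ge2k_N.$$

The terms of (2.6) are thus eventually at most $N^{-2}$.

*(2.6) implies (2.7).* The terms of (2.6) tend to zero, so $d_N\le NI(\delta/m_N)$ for large $N$. By monotonicity, each term with index in $(N,2N]$ is at least $\exp\{-2NI(\delta/m_N)\}$. The sum of these $N$ terms tends to zero, so $\log N\le2NI(\delta/m_N)$ for large $N$. Replacing $\delta$ by $\delta/3$ and using (2.4), we obtain $k_N\le NI(\delta/m_N)$ eventually, for every $\delta>0$.

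Let $\delta\le1$, and let $\lambda^*$ attain the maximum defining $I(\delta/m_N)$. Then

$$k_N/N\le\lambda^*\{\delta/m_N-h(\lambda^*)\}.$$

This implies both $\lambda^*\ge\lambda_N$ and $h(\lambda^*)\le\delta/m_N$. Hence $m_Nh(\lambda_N)\le\delta$ for large $N$, which is (2.7).

For the second assertion, put $\tau_N=N/m_N$ and $X_i=\epsilon_i^2$. The assumptions give

$$K^{-1}(n/N)^{1-\gamma}\le\tau_n/\tau_N\le n/N\qquad(n\ge N). \tag{A.8}$$

*(2.5) implies (2.8).* By (A.8), $\tau_N\to\infty$ and $\tau_{N-1}\le K\tau_N$. Hence $X_N/\tau_N=(D_N-D_{N-1}+1)/\tau_N\to0$ almost surely. The second Borel–Cantelli lemma gives (2.8).

*(2.7) and (2.8) imply (2.5).* Let $n$ run through $2,4,8,\dots$. By (A.8), it suffices to prove that $\max_{N\le n}|D_N|=o(\tau_n)$ almost surely. Put $t_n=\tau_n/\log n$ and $h_n=h(1/t_n)$. Condition (2.7) gives $nh_n=o(\tau_n)$.

Apply (A.1) to the centered variables $X_i1\{X_i\le t_n\}$, with $L=t_n$, $V=nt_nh_n$, and $s=\sqrt{\log n}$. The exceptional probabilities are summable over these $n$, and $t_ns=o(\tau_n)$. So the largest centered partial sum of these variables is $o(\tau_n)$ almost surely. The remaining contribution is at most $T_n+ET_n$, where

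$$T_n=\sum_{i\le n}X_i1\{X_i>t_n\},\qquad ET_n\le nh_n=o(\tau_n).$$

By (2.8) and (A.8), almost surely $\max_{i\le n}X_i\le K\tau_n$ for all large $n$. Then $T_n/\tau_n=\sum_{i\le n}Y_{ni}$, where

$$Y_{ni}=\tau_n^{-1}X_i1\{t_n<X_i\le K\tau_n\}.$$

Write $\Lambda_q(n)=nEY_{n1}^q$. We know that $\Lambda_1(n)\to0$.

Fix an integer $q\ge3$ with $q(1-\gamma)>1$. Let $n_0$ be the first of the values $n$ for which $K\tau_n\ge X_1$. If $n_0>2$, then $\tau_N\le K\tau_{n_0/2}<X_1$ for all $N\le n_0/2$. Hence $n_0\le2+2\#\{N:\tau_N<X_1\}$, and $En_0<\infty$ by (2.8). Summing a geometric series by means of (A.8), we get

$$\sum_n\Lambda_q(n)\le E\Big(X_1^q\sum_{n\ge n_0}n\tau_n^{-q}\Big)\le CE\big(X_1^qn_0\tau_{n_0}^{-q}\big)\le CEn_0<\infty.$$

Hölder's inequality gives $\Lambda_2^{q-1}\le\Lambda_1^{q-2}\Lambda_q$, and $Y_{ni}\le K$ gives $\Lambda_{2q-2}\le K^{q-2}\Lambda_q$. By Rosenthal's inequality,

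$$E\Big|\sum_{i\le n}(Y_{ni}-EY_{ni})\Big|^{2q-2}\le C\big(\Lambda_{2q-2}(n)+\Lambda_2(n)^{q-1}\big)\le C\Lambda_q(n).$$

The right side is summable over $n$. Thus $T_n/\tau_n\to0$ almost surely, which proves (2.5). ∎

### Proof of Proposition 4

Two points in a coordinate cube of side $b_N/2$ give each other weight at least 1. If such a cube contains $k$ design points, each of them has $W_j\ge k$. Consequently,

$$\sum_{j:\ \boldsymbol x_j\text{ in the cube}}W_j^{-1}\le1. \tag{A.9}$$

(i) The centers with $w_{ij}>0$ lie in a union of $4^p$ such cubes, and $w_{ij}\le2^p$. So $R_N\le8^p$. Apply Proposition 3 with $\lambda$ fixed and $s=2\log N$. Since $D_N/N\to0$ almost surely and $d_N=o(N)$, we obtain $\limsup\Delta_N'/N\le Ch(\lambda)$ almost surely. Let $\lambda$ tend to zero along a sequence.

(ii) Covering $[0,1]^p$ by cubes and using (A.9) gives

$$N^{-1}\sum_jW_j^{-1}\le N^{-1}\lceil2/b_N\rceil^p\to0.$$

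From (2.2),

$$-\frac2NEJ_2=\frac1N\sum_j\Big\{\log v_j+\frac{(E\bar y_j-f_j)^2+\operatorname{var}\bar y_j}{v_j}\Big\}.$$

Here $0\le v_j-\eta_j^2\le C/W_j$ and $\operatorname{var}\bar y_j=|B^\top\boldsymbol p_j|_2^2\le C/W_j$. Also $\max_j|E\bar y_j-\mu(\boldsymbol x_j)|\to0$, since $\mu$ is uniformly continuous and $b_N\to0$.

Uniformly on $\Psi$, therefore, $-2EJ_2/N$ differs by $o(1)$ from the average of the integrand of $F$ over the design. That integrand is continuous in $\boldsymbol x$ and uniformly Lipschitz in the parameters. Weak convergence and compactness show that its average converges uniformly to $F$. Together with (i), this gives

$$\sup_{\boldsymbol\psi\in\Psi}\big|2N^{-1}J_2(\boldsymbol\psi)+F(\boldsymbol\theta,\boldsymbol\eta)\big|\to0\quad\text{almost surely}.$$

Since $\Psi$ is a product and $J_1$ involves only $\boldsymbol\sigma$, the pair $(\hat{\boldsymbol\theta},\hat{\boldsymbol\eta})$ maximizes $J_2(\,\cdot\,,\hat{\boldsymbol\sigma},\,\cdot\,)$. Hence $F(\hat{\boldsymbol\theta},\hat{\boldsymbol\eta})\to\min F$. The conclusion follows from the continuity of $F$ on a compact set. ∎
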